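\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\dk}{\bot}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\vs}{\mathcal{V}}
\newcommand{\pred}{\widehat{Y}}

\title{Online Selective Classification with a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online selective classification with limited feedback, a learner sees the label of an instance only if it abstains on it. Gangrade, Kag, Cutkosky and Saligrama showed that, for $N$ classifiers and an adaptive adversary, a version space scheme exploring at rate $p$ makes $O(N\log(N/\delta)/p)$ mistakes and about $pT$ excess abstentions in $T$ rounds, with probability $1-\delta$. Their analysis goes through a time-uniform, self-normalised concentration inequality.

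We give a short and elementary proof of this theorem, for the same scheme. The mistake bound follows from one potential and Markov's inequality, and improves to $O((N+\log(1/\delta))/p)$. The same method, applied to a weighted scheme, gives $3\log(N/\delta)/p$ mistakes and $2pT+\log(N/\delta)$ excess abstentions. Thus the optimal trade-off in $T$ is attainable with logarithmic dependence on $N$, which their work left open.
\end{abstract}

\section{Introduction}

Consider a clinic that can either diagnose a patient from a quick screening or send a sample to a laboratory. The laboratory is reliable but expensive, so it should be reserved for difficult cases. However, its reports are also the clinic's only means of finding out that a screening rule is faulty. Some cases that look easy must therefore be sent as well, and one would like to know how many errors these spot checks can miss.

Gangrade et al.~\cite{GKCS} model such situations as online classification in which feedback is given only upon abstention. The learner competes with the least-abstaining error-free member of a class of $N$ selective classifiers. Their scheme, the versioned uniform explorer (\textsc{vue}), makes spot checks at rate $p$ and discards the classifiers that fail one. Their main result \cite[Thm.~2]{GKCS} is that for $p<1/2$, against any adaptive adversary, the mistakes $M_T$ and the excess abstentions $A_T-A_T^*$ of \textsc{vue} satisfy
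\begin{equation}\label{eq:original}
M_T\le \frac{9N\log(2N/\delta)}{p},\qquad
A_T-A_T^*\le pT+\sqrt{2p(1-p)T\log(2/\delta)}+2\log(2/\delta)
\end{equation}
with probability at least $1-\delta$. They also show that the resulting trade-off is tight in $T$.

The second inequality is a binomial tail bound, and the work lies in the first. The original proof follows each classifier separately. It compares the classifier's errors with its observed errors, uniformly over time, through an `adversarial law of large numbers' (ALLN). This law is derived by constructing an exponential martingale, recognising a sub-gamma process, and tuning a line-crossing inequality of Howard et al.~\cite{HRMS}. A union bound over the class and a sum over the classifiers' lifetimes complete the argument.

We follow only the \emph{number} of surviving classifiers. In any round where a survivor errs, the potential
\[
2^{\#\text{survivors}}\cdot e^{(p/2)\,\#\text{mistakes}}
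\]
is at least halved with probability $p$, and otherwise grows by a factor of at most $e^{p/2}$. Its mean therefore never increases, and Markov's inequality at time $T$ gives a stronger mistake bound than \eqref{eq:original}. No time-uniform inequality, stopping time, or union bound over the class is needed. The complete proof is \S\ref{appx:vue}, and it cites no other result. In \S\ref{sec:N} we use a potential of the same kind to analyse a weighted scheme whose bounds are logarithmic in $N$.

\subsection{Related Work}

Classification with abstention goes back to Chow \cite{Chow}, and feedback upon abstention appears in the `knows what it knows' model of Li et al.~\cite{LLWS}. The formulation used here, the scheme \textsc{vue}, and the lower bound are due to Gangrade et al.~\cite{GKCS}, and theirs is the only earlier proof of \eqref{eq:original} that we know. The censored models recently studied by Yu and Blanchard \cite{YB} and Montasser \cite{Mon} have the opposite feedback, with labels withheld upon abstention.

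The closest antecedent of our analysis is the apple tasting conversion of Helmbold, Littlestone and Long \cite{HLL}, revisited by Raman et al.~\cite{RSRT}. There, random exploration exposes each hidden error with probability $p$, and only boundedly many errors can be exposed, which bounds the hidden errors in expectation. Random queries play a similar role in label-efficient prediction \cite{HP,CLS}. Our Lemma~\ref{lem:vue} is an exponential-moment form of this accounting, which is what supplies the $\log(1/\delta)$ dependence in \eqref{eq:original}. Exponentiating a quantity with negative drift is itself a standard device (e.g.~\cite{Haj}). Our contribution is to observe that, applied to the size of the version space, it replaces both the ALLN and the per-classifier analysis.

The weights in \S\ref{sec:N} are close to those of Chase and Mehalel \cite{CM} for deterministic apple tasting. They too delete refuted experts, and weight each survivor exponentially in the loss the learner would have suffered were that expert the true one. Their weights count unobserved errors and feed a threshold rule, while ours count abstentions and feed a randomised rule. Leaving the weights of abstaining experts untouched is familiar from the specialists framework of Freund et al.~\cite{FSSW}. Query probabilities of the form $p/(p+q)$ appear in the selective sampler of Cesa-Bianchi et al.~\cite{CGZ}, with $q$ a margin, and Castro et al.~\cite{CHE} set query probabilities from expert weights. We are not aware of an earlier form of Theorem~\ref{thm:weighted}.

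\section{Setting, and Problem Formulation}\label{sec:setting}

\textbf{Setup} We work in the model of \cite{GKCS}. The class $\F$ consists of $N$ maps from a context space $\X$ to $\Y\cup\{\dk\}$, where $\Y$ is a finite label set and $\dk$ denotes abstention. One of these is the map $f_\dk$ that always abstains. Logarithms are natural.

\medskip\noindent
\textbf{The Game} The horizon $T$ is known. In round $t$, the adversary picks $(X_t,Y_t)\in\X\times\Y$. The learner sees $X_t$, plays $\pred_t\in\Y\cup\{\dk\}$, and is shown $Y_t$ exactly when $\pred_t=\dk$. A classifier $f$ \emph{errs} in round $t$ if $f(X_t)\notin\{\dk,Y_t\}$.

\medskip\noindent
\textbf{Adversaries} An \emph{adaptive} adversary may choose $(X_t,Y_t)$ as any randomised function of the earlier rounds. A \emph{stochastic} adversary draws these pairs independently from one law. We write $\E_t$ for expectation given the first $t-1$ rounds and $(X_t,Y_t)$, so that $\E_t$ averages a round-$t$ quantity over only the learner's fresh randomness.

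\medskip\noindent
\textbf{Performance Metrics} The learner's mistakes and abstentions are
\[
M_t:=\#\{s\le t:\pred_s\notin\{\dk,Y_s\}\},\qquad A_t:=\#\{s\le t:\pred_s=\dk\}.
\]
Among the members of $\F$ that err in none of the $T$ rounds, let $f^*$ be one that abstains least, and let $A_T^*$ be its number of abstentions. The \emph{excess abstention} is $A_T-A_T^*$. Since $f^*$ depends on the whole game, we use it only in pathwise inequalities.

\medskip\noindent
\textbf{Solution Concept} For a fixed class, a rate $(\alpha,\mu)\in[0,1]^2$ is \emph{achievable} against a family of adversaries if some learner has $\E[A_T-A_T^*]\le T^{\alpha+o(1)}$ and $\E[M_T]\le T^{\mu+o(1)}$, uniformly over the family.

\section{The Adversarial Case}\label{sec:adv}

Algorithm~\ref{alg:vue} recalls \textsc{vue}, which maintains a version space $\vs_t$ of surviving classifiers. Our presentation differs from \cite[Alg.~1]{GKCS} in two ways, neither of which affects its behaviour. We toss the coin $C_t$ even in rounds that do not use it. Also, since $f_\dk$ is never deleted, we write the case in which all survivors agree as the case in which they all abstain.

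\begin{algorithm}[ht]
\caption{\textsc{vue} \cite{GKCS}}\label{alg:vue}
\begin{algorithmic}[1]
\State \textbf{Inputs}: $\F$, exploration rate $p\in(0,1]$. \textbf{Initialise}: $\vs_1\gets\F$.
\For{$t=1,\dots,T$}
  \State Receive $X_t$, and toss a fresh coin $C_t\sim\mathrm{Bern}(p)$.
  \If{$f(X_t)=\dk$ for all $f\in\vs_t$}
    \State Abstain, and set $\vs_{t+1}\gets\vs_t$.
  \ElsIf{$C_t=1$}
    \State Abstain, observe $Y_t$, and set $\vs_{t+1}\gets\{f\in\vs_t:f(X_t)\in\{\dk,Y_t\}\}$.
  \Else
    \State Play any label in $\{f(X_t):f\in\vs_t\}\setminus\{\dk\}$, and set $\vs_{t+1}\gets\vs_t$.
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The learner can be wrong only when some survivor errs, and each such round shrinks the version space with probability $p$. As the version space can shrink at most $N-1$ times, we expect at most about $N/p$ mistakes. The potential from the introduction makes this precise.

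\begin{lemma}\label{lem:vue}
Against any adaptive adversary, Algorithm~\ref{alg:vue} satisfies $\E[e^{pM_T/2}]\le 2^{N-1}$.
\end{lemma}

As in \cite{GKCS}, the excess abstention is at most the number of heads among the coins. Markov's inequality then gives the main theorem. Both the lemma and the theorem are proved in \S\ref{appx:vue}.

\begin{theorem}\label{thm:vue}
Let $p\in(0,1]$ and $\delta\in(0,1)$. Against any adaptive adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:vue} satisfies
\begin{align*}
M_T&\le\frac{2\log(2^N/\delta)}{p},\\
A_T-A_T^*&\le pT+\sqrt{2p(1-p)T\log(2/\delta)}+\log(2/\delta).
\end{align*}
In particular, if $T\ge N$ and $p=\sqrt{N/T}$, then $\max(M_T,A_T-A_T^*)\le5\sqrt{NT}\log(2/\delta)$ on this event.
\end{theorem}

Since $\log(2^N/\delta)\le N\log(2/\delta)$, this implies \eqref{eq:original} for every choice of the parameters, and for every rule for picking the label in the last line of the scheme.

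\medskip\noindent
\textbf{Tightness} For completeness, we include the lower bound of \cite[Thm.~5]{GKCS}, in a marginally sharper form. Its proof in \S\ref{appx:lower} is their coupling argument, written compactly. Call the problem \emph{non-trivial} if $|\Y|\ge2$ and $\F\ne\{f_\dk\}$.

\begin{theorem}\label{thm:lower}
Every non-trivial problem admits stochastic adversaries $P^\gamma$, $\gamma\in[0,1/2]$, such that any learner with $\E_{P^0}[A_T-A_T^*]=K$ has $\E_{P^\gamma}[M_T]\ge\gamma e^{-2\gamma K}(T-K)$.
\end{theorem}

\noindent
\textbf{Achievable rates} Varying $p$ and $\gamma$ recovers the Pareto frontier found in \cite{GKCS}.

\begin{corollary}\label{cor:rates}
In a non-trivial problem, against either adaptive or stochastic adversaries, a rate $(\alpha,\mu)$ is achievable if and only if $\alpha+\mu\ge1$.
\end{corollary}

\section{Reducing the Dependence on \texorpdfstring{$N$}{N}}\label{sec:N}

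This section replaces the size of the version space by two other measures of progress. Neither is needed for Theorem~\ref{thm:vue}.

\subsection{Weighted exploration}

Linear dependence on $N$ is unavoidable for \textsc{vue} \cite[\S3]{GKCS}, because it may spend $1/p$ mistakes to remove a single classifier. A remedy is to explore more often when few survivors predict. The danger is that $f^*$ may be one of these few, so we raise the weight of a classifier whenever we abstain on an instance that it labels correctly. If the predicting classifiers hold a fraction $q$ of the weight, Algorithm~\ref{alg:weighted} abstains with probability $p/(p+q)$.

\begin{algorithm}[ht]
\caption{\textsc{weighted-explorer}}\label{alg:weighted}
\begin{algorithmic}[1]
\State \textbf{Inputs}: $\F$, $p\in(0,1]$, $\eta>0$. \textbf{Initialise}: $w_1^f\gets1$ for all $f\in\F$.
\For{$t=1,\dots,T$}
  \State Receive $X_t$. Let $W_t=\sum_f w_t^f$, and $W_t(y)=\sum_{f:f(X_t)=y}w_t^f$ for $y\in\Y$.
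  \State Draw $\pred_t$ with probability proportional to $pW_t$ for $\dk$, and to $W_t(y)$ for each $y\in\Y$.
  \State Set $w_{t+1}^f\gets w_t^f$ for all $f$.
  \If{$\pred_t=\dk$}
    \State Observe $Y_t$. Set $w_{t+1}^f\gets0$ if $f$ errs, and $w_{t+1}^f\gets(1+\eta)w_t^f$ if $f(X_t)=Y_t$.
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The potential is now $W_{t+1}(1+p)^{M_t}$. The sampling rule makes its expected growth from mistakes cancel exactly against the expected weight deleted. This yields the following, as shown in \S\ref{appx:weighted}.

\begin{theorem}\label{thm:weighted}
Let $\delta\in(0,1)$, $L=\log(N/\delta)$ and $\eta=L/(pT)$. Against any adaptive adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:weighted} satisfies
\[
M_T\le\frac{3L}{p}\qquad\text{and}\qquad A_T-A_T^*\le2pT+L.
\]
If $N\ge2$ and we instead take $L=\log N$, then the same bounds hold for $\E[M_T]$ and $\E[A_T-A_T^*]$.
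\end{theorem}

For $T\ge L$, the choice $p=\sqrt{L/T}$ bounds both quantities by $3\sqrt{TL}$. More generally, $p=T^{-\mu}$ attains every rate with $\alpha+\mu\ge1$, with logarithmic dependence on $N$. Against general adaptive adversaries, this dependence was previously obtained for $\alpha+\mu/2>1$ \cite[Cor.~8]{GKCS}.

\subsection{A \texorpdfstring{$|\X|$}{|X|}-dependent bound for \textsc{vue}}

The other use of the ALLN in the analysis of \textsc{vue} is the bound $M_T\le9|\X|\log(2|\X|/\delta)/p$ for finite $\X$ \cite[Thm.~10]{GKCS}. To recover it, replace $|\vs|$ in the proof of Lemma~\ref{lem:vue} by
\[
r(\vs):=\sum_{x\in\X}\min\bigl(2,\ |\{f(x):f\in\vs\}\setminus\{\dk\}|\bigr)\in[0,2|\X|].
\]
No summand increases as $\vs$ shrinks. If a survivor errs and $C_t=1$, then the summand at $X_t$ drops: two or more proposed labels become at most one, and a lone proposed label is wrong and disappears. The same proof thus gives $\E[e^{pM_T/2}]\le4^{|\X|}$. By Markov's inequality, the mistake bound in Theorem~\ref{thm:vue} may be replaced by
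\[
M_T\le\frac{2\log(2\cdot4^{|\X|}/\delta)}{p}\le\frac{6|\X|\log(2/\delta)}{p}.
\]

\section{Discussion}

The analysis of \textsc{vue} does not require an estimate of how often any particular classifier errs. It is enough that every round in which a mistake is possible carries a chance of progress, and that the total progress is bounded. The ALLN has further consequences in \cite{GKCS}, such as a law of the iterated logarithm for Bernoulli sampling, which our argument does not address.

Two questions remain. Theorem~\ref{thm:lower} does not grow with $N$, so we have not shown that the factor $\log N$ in Theorem~\ref{thm:weighted} is optimal. Also, both schemes delete a classifier after one observed error, and competing with classifiers that occasionally err would need a softer update.

\appendix

\section{Analysis of \textsc{vue}: Proof of the Main Theorem}\label{appx:vue}

\begin{proof}[Proof of Lemma~\ref{lem:vue}]
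Let $\Phi_t:=2^{|\vs_{t+1}|}e^{pM_t/2}$, so that $\Phi_0=2^N$. Condition on the first $t-1$ rounds and on $(X_t,Y_t)$. If no member of $\vs_t$ errs, then there is neither a mistake nor a deletion, and $\Phi_t=\Phi_{t-1}$. If some member errs, then $C_t=1$ causes a deletion and no mistake, while $C_t=0$ causes at most one mistake. In this case
\[
\frac{\E_t[\Phi_t]}{\Phi_{t-1}}\le\frac p2+(1-p)e^{p/2}\le\Bigl(1-\frac p2\Bigr)e^{p/2}\le1.
\]
Hence $\E[\Phi_T]\le2^N$. Finally, $\Phi_T\ge2e^{pM_T/2}$ because $f_\dk\in\vs_{T+1}$.
\end{proof}

For Theorem~\ref{thm:vue}, we show that each of its two bounds fails with probability at most $\delta/2$.

\begin{proof}[Proof of mistake bound]
By Lemma~\ref{lem:vue} and Markov's inequality, $\mathbb{P}(e^{pM_T/2}\ge2^N/\delta)\le\delta/2$.
\end{proof}

\begin{proof}[Proof of excess abstention bound]
If the learner abstains while $C_t=0$, then all survivors abstain, and $f^*$ is always a survivor. So
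\begin{equation}\label{eq:heads}
A_T-A_T^*\le S:=\sum_{t\le T}C_t\sim\mathrm{Bin}(T,p).
\end{equation}
What remains is Bernstein's bound for a binomial, whose textbook derivation we include. The case $p=1$ is trivial, so let $v=p(1-p)T>0$ and $\ell=\log(2/\delta)$. For $\lambda\in(0,1)$, expanding the exponential and using $|C_t-p|\le1$ gives
\[
\E[e^{\lambda(S-pT)}]\le\Bigl(1+p(1-p)\sum_{k\ge2}\frac{\lambda^k}{2}\Bigr)^T\le\exp\Bigl(\frac{v\lambda^2}{2(1-\lambda)}\Bigr).
\]
Choose $\lambda$ so that $\lambda/(1-\lambda)=\sqrt{2\ell/v}$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
S-pT\le\frac{v\lambda}{2(1-\lambda)}+\frac{\ell}{\lambda}=\sqrt{2v\ell}+\ell.\qedhere
\]
\end{proof}

For $p=\sqrt{N/T}$, the mistake bound is at most $2\sqrt{NT}\,\ell$. Since $\sqrt{2v\ell}\le v/2+\ell$ and $\ell\ge\log2$, the abstention bound is at most $\frac32\sqrt{NT}+2\ell\le5\sqrt{NT}\,\ell$. This completes the proof of Theorem~\ref{thm:vue}.

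\section{Lower Bound, and Achievable Rates}\label{appx:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Pick $f\in\F$ and $x$ with $f(x)\ne\dk$. Call this label $1$, and let $2$ be another label. Under $P^\gamma$, the context is always $x$, and the label is $2$ with probability $\gamma$ and $1$ otherwise.

Fix the learner's random seed, and let $I$ be the set of rounds in which it abstains under $P^0$. Under $P^\gamma$, all labels in $I$ equal $1$ with probability $(1-\gamma)^{|I|}\ge e^{-2\gamma|I|}$. On this event, by induction over rounds, the learner receives the same feedback and plays the same actions as under $P^0$. The labels outside $I$ are independent of the event, so each of these $T-|I|$ predictions is wrong with conditional probability at least $\gamma$. Averaging over the seed,
\[
\E_{P^\gamma}[M_T]\ge\gamma\,\E\bigl[e^{-2\gamma|I|}(T-|I|)\bigr].
\]
Under $P^0$ we have $A_T^*=0$, so $\E|I|=K$. Since $s\mapsto e^{-2\gamma s}(T-s)$ is convex on $[0,T]$, Jensen's inequality gives the claim.
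\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Run \textsc{vue} with $p=T^{-\mu}$. Lemma~\ref{lem:vue} and Jensen's inequality give $\E[M_T]\le2NT^\mu$, and \eqref{eq:heads} gives $\E[A_T-A_T^*]\le T^{1-\mu}$. So all rates with $\alpha+\mu\ge1$ are achievable.

Conversely, suppose that $(\alpha,\mu)$ is achievable against stochastic adversaries. We may assume $\alpha<1$. Then $0\le K\le T^{\alpha+o(1)}$ in Theorem~\ref{thm:lower}, and $\gamma=1/(2K+2)$ gives
\[
\E_{P^\gamma}[M_T]\ge\frac{T-K}{2e(K+1)}\ge T^{1-\alpha-o(1)}.
\]
Hence $\mu\ge1-\alpha$.
\end{proof}

\section{Analysis of \textsc{weighted-explorer}}\label{appx:weighted}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
The weight of $f_\dk$ stays equal to $1$, so $W_t\ge1$ and the scheme is well defined. Let $\Psi_t:=W_{t+1}(1+p)^{M_t}$, so that $\Psi_0=N$. Condition on the first $t-1$ rounds and on $(X_t,Y_t)$. Write $W=W_t$, let $G$ be the weight of the classifiers that predict $Y_t$, let $B$ be the weight of those that err, and put $Z=pW+B+G$. The learner abstains, is wrong, or is right with respective probabilities $pW/Z$, $B/Z$ and $G/Z$. Thus
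\[
\frac{\E_t[\Psi_t]}{\Psi_{t-1}}
=\frac{pW}{Z}\cdot\frac{W+\eta G-B}{W}+\frac BZ(1+p)+\frac GZ
=1+\frac{\eta pG}{Z}\le e^{\eta p},
\]
and so $\E[\Psi_T]\le Ne^{\eta pT}=Ne^L$.

Let $D$ be the number of rounds in which the learner abstains and $f^*$ does not, so that $A_T-A_T^*\le D$. Since $f^*$ never errs, its final weight is $(1+\eta)^D$, and this is at most $W_{T+1}$. Therefore
\[
\E\bigl[(1+p)^{M_T}(1+\eta)^D\bigr]\le Ne^L.
\]
If $L=\log(N/\delta)$, Markov's inequality shows that, with probability at least $1-\delta$,
\[
M_T\log(1+p)+D\log(1+\eta)\le2L.
\]
If $L=\log N$, Jensen's inequality gives the same relation for $\E[M_T]$ and $\E[D]$. Both terms on the left are non-negative, so each is at most $2L$. Since $1/\log(1+z)\le1/z+1/2$ for $z>0$, we conclude that
\[
M_T\le\frac{2L}{p}+L\le\frac{3L}{p}\qquad\text{and}\qquad D\le\frac{2L}{\eta}+L=2pT+L,
\]
and likewise for the expectations.
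\end{proof}

\end{document}
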